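# Limits of sampling criteria based on the convex order for estimating a probability of failure

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernard and Leduc bounded the posterior law of a probability of failure, in the convex order, by a random variable that involves only pointwise probabilities. They proposed to choose each new computer experiment so as to reduce the variance of this variable. We determine the worst-case performance of their strategy. For every prior, the mean squared error after $n$ evaluations is at most $1/(4\sqrt{n+1})$, and these errors are square-summable. Conversely, every non-increasing square-summable sequence is eventually exceeded under some Gaussian prior with smooth paths. In the worst case, the strategy thus needs the square of the Monte Carlo budget.

Our main result is that no other uncertainty measure improves the exponent $1/2$, provided that it depends continuously on the law of the bounding variable and vanishes exactly when the failure set is known. This remains true with batches or with optimal planning of all $n$ evaluations. The unfavourable prior depends on the measure and on $n$. It can be taken Gaussian when the measure is piecewise smooth. We also show that three of the five classical one-step criteria have a strictly worse worst case, and that the one based on the Vorob'ev deviation can be inconsistent.

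## 1 Introduction

An industrial product is often assessed through a deterministic computer code $g:\mathbb X\to\mathbb R$, whose inputs fluctuate according to a known law $P_X$ on $\mathbb X\subset\mathbb R^d$. The product fails when the response is above a threshold $T$, and one wants to estimate $P_X(g>T)$ from a limited number $n$ of runs. The reference is the naive Monte Carlo method, whose mean squared error is at most $1/(4n)$ for every $g$.

Kriging methods try to do better by modelling $g$ as a random process. The probability of failure then has a posterior law, that of a random variable $S_n$. Stepwise Uncertainty Reduction (SUR) strategies select each run so as to reduce an uncertainty measure. Because the variance of $S_n$ is costly, Bect et al. [3] replace it by four upper bounds that involve only marginal laws. Bernard and Leduc [5] prove that $S_n\le_{cx}R_n$, where $R_n$ is a variable introduced in [11]. They show that $\mathrm{Var}[R_n]$ is a smaller upper bound than these four, and base a new strategy on it. They leave three questions open:

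- Does this strategy have a theoretical guarantee?
- Does the tighter bound lead to a better design?
- How does the strategy compare with the one based on the Vorob'ev deviation [6]?

The published guarantees that we know of for such strategies are consistency results. Bect, Bachoc and Ginsbourger [2] treat the variance of $S_n$ and the integrated Bernoulli variance, and Stange and Ginsbourger [13] extend this to vector outputs. These results give no rate. Sorokin and Rao [12] derive further credible intervals from the marginal laws. Bernard, Cohen, Guyader and Malrieu [4] obtain optimal rates in a different setting, with a Lipschitz function and a recursive algorithm. Counterexamples to consistency are known for Bayesian optimization [14].

We answer the three questions in terms of the worst-case mean squared error. For the strategy of [5], this error has exact order $n^{-1/2}$. Guaranteeing a root mean squared error $\varepsilon$ therefore takes of order $\varepsilon^{-4}$ runs, against $\varepsilon^{-2}$ for Monte Carlo. Our main contribution is to show that the loss is shared by all continuous uncertainty measures computed from the law of $R_n$, in the sense of Definition 2.1. Looking several steps ahead does not remove it.

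Section 2 defines the measures and the strategies. Section 3 studies the criterion of [5], and Section 4 states the general lower bound. The classical criteria are compared in Section 5. Section 6 gives a conclusion and perspectives, and the proofs are in Section 7.

## 2 Sampling criteria based on the marginal laws

### 2.1 Bayesian approach

A prior is a measurable random process $\xi$ on $\mathbb X$, not necessarily Gaussian. It is evaluated without noise at sequentially chosen points. We write $\mathbb E_n$, $\mathrm{Var}_n$ and $\mathrm{Cov}_n$ for conditioning on the first $n$ evaluations, and set
$$S=P_X(\xi>T),\qquad p_n(x)=\mathbb E_n[\mathbf 1_{\xi(x)>T}],\qquad \mu_n=\int p_n\,dP_X .$$
The variable $S_n$ has the conditional law of $S$, with mean $\mu_n$ and variance $V_n=\mathrm{Var}_n[S]$. The *risk* of a design is the non-increasing sequence
$$v_n=\mathbb E[V_n]=\mathbb E[(S-\mu_n)^2].$$
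No estimator built on the same evaluations has a smaller mean squared error under the prior.

### 2.2 Uncertainty measures

For a function $p:\mathbb X\to[0,1]$, let $R=P_X(p>U)$, where $U$ is uniform on $[0,1]$. The choice $p=p_n$ gives $R_n$. If $X$ has law $P_X$, the laws of $R$ and of $p(X)$ determine each other [5, Proposition 5.1].

**Definition 2.1.** A *marginal uncertainty measure* is a functional $H(p)\ge0$ that depends only on the law of $p(X)$, is continuous for the weak convergence of this law, and vanishes if and only if $p\in\{0,1\}$ almost everywhere.

Put $\tau=\min(p,1-p)$, $\nu=p(1-p)$ and $\kappa(u,v)=\min(u,v)-uv$. The criterion of [5] is based on
$$H_R=\mathrm{Var}[R]=\iint\kappa\big(p(x),p(y)\big)\,P_X(dx)P_X(dy).\tag{1}$$
The four criteria of [3] are based on
$$H_1=\Big(\int\sqrt\tau\,dP_X\Big)^2,\quad H_2=\Big(\int\sqrt\nu\,dP_X\Big)^2,\quad H_3=\int\tau\,dP_X,\quad H_4=\int\nu\,dP_X .$$

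The Vorob'ev deviation is $H_D=\mathbb E|R-\mathbb ER|$. Indeed, if $P_X(p>q^*)=\mathbb ER$, integrating separately over $U<q^*$ and $U>q^*$ gives the expression used in [5]:
$$H_D=\int_{p\le q^*}p\,dP_X+\int_{p>q^*}(1-p)\,dP_X .$$

These six functionals satisfy Definition 2.1. So do the integrated binary entropy and the length of the convex order credible interval of [5].

### 2.3 Strategies

The *one-step $H$-strategy* always evaluates a point that minimizes the conditional expectation of the next value of $H$. We also allow more ambitious strategies. A *plan of horizon $k$* is a sequential rule for choosing $k$ further points. A batch is a plan whose points are fixed in advance.

**Definition 2.2.** An *$H$-strategy of horizon at most $n$* repeats the following operation. It selects $k\le n$ and finds a plan that minimizes the conditional expectation of $H$ after $k$ more evaluations, either among all plans or among batches. It then carries out at least the first evaluation of this plan.

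This includes the one-step strategy, the batch strategies of [7], and the Bayes-optimal strategy for $\mathbb E[H(p_n)]$. We assume that posterior laws are well defined and that the minima are attained by measurable rules, as they are in all our examples. Ties are broken by any fixed rule.

## 3 The convex order criterion

### 3.1 A guarantee for every prior

**Proposition 3.1.** *Let $H$ be $H_R$, $H_2$ or $H_4$. For every prior and every law $P_X$, the one-step $H$-strategy satisfies*
$$\sum_{n\ge0}v_n^2\le H(p_0)H_2(p_0)\le\frac1{16},\qquad\text{hence}\qquad v_n\le\frac1{4\sqrt{n+1}} .$$

The proof combines the supermartingale approach of [2] with a variance-decrement argument of the kind used in greedy approximation [9] and in correlation rounding [1].

### 3.2 Limits

Square-summability is all that can be guaranteed, even for a fixed Gaussian prior.

**Proposition 3.2.** *Let $(\varepsilon_n)$ be positive, non-increasing and square-summable, and let $P_X$ be uniform on $[0,1]$. There is a Gaussian prior with $C^\infty$ paths under which the one-step $H_R$-strategy satisfies $v_n/\varepsilon_n\to\infty$.*

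For instance, a single prior gives $v_n\ge1/(\sqrt n\log n)$ for all large $n$.

The order $n^{-1/2}$ also occurs in a familiar model, with a linear mean and a stationary covariance with a nugget. Here the grid and one parameter depend on $n$.

**Proposition 3.3.** *Let $f$ be a centred stationary Gaussian process on $\mathbb R$ with unit variance. Assume that its correlation function is $C^\infty$, non-negative and zero outside $(-\frac12,\frac12)$. There are $c_1,c_2>0$ such that the following holds for all large $n$. Let $P_X$ be uniform on $\mathbb X=\{1/N,2/N,\dots,1\}$, where $N=24n$, and let*
$$\xi(x)=T-12x+\sqrt\delta\,f(x)+e_x,\qquad\delta=c_1/\sqrt n,$$
*where the $e_x$ are independent standard normal variables, independent of $f$. Then the one-step $H_R$-strategy satisfies $v_n\ge c_2/\sqrt n$.*

In this example the strategy keeps to the half of the domain where the mean is closest to the threshold. It misses a weak, long-range fluctuation in the other half, which Monte Carlo sampling would detect.

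## 4 A lower bound for all marginal criteria

One might hope to do better with another feature of the law of $R_n$, or with a less myopic strategy. Our main result rules out both.

**Proposition 4.1.** *Let $H$ be a marginal uncertainty measure, and let $P_X$ be uniform on $[0,1]$. There is $c_H>0$ such that, for every large $n$, there is a prior with $C^\infty$ paths under which every $H$-strategy of horizon at most $n$ satisfies*
$$v_n\ge c_H/\sqrt n .$$

The prior constructed for this proposition is not Gaussian. To obtain a Gaussian one, we add a regularity assumption. For $\pi\in(0,1)$, let $h_\pi(q,a)$ be the value of $H$ when $p(X)$ takes the values $q,\frac12,0,1$ with respective probabilities
$$\pi,\qquad(1-\pi)a,\qquad(1-\pi)\tfrac{1-a}2,\qquad(1-\pi)\tfrac{1-a}2 .$$

**Definition 4.1.** The measure $H$ is *piecewise smooth* if, for every $\pi$, the function $h_\pi$ is $C^2$ on $(0,1)^2$ outside the zero set of a non-zero polynomial.

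All the measures listed in Section 2.2 are piecewise smooth, since their singularities lie on finitely many lines.

**Proposition 4.2.** *If $H$ is piecewise smooth, the prior in Proposition 4.1 can be taken Gaussian.*

The mechanism is the following. Suppose that the responses in one region share a weak common factor, which contributes about $\delta$ to the variance of $S$. An evaluation there moves $p_n$ by about $\delta$, and so lowers $H$ by at most about $\delta^2$ on average. Suppose that another region consists of about $n$ small blocks whose total contribution to $S$ is already known. Settling one block lowers $H$ by about $1/n$. The strategy then ignores the factor when $\delta$ is a small multiple of $n^{-1/2}$.

**Remark 4.1.** By the law of total variance, the exact criterion based on $\mathrm{Var}[S_n]$ selects the same points as the functional $\mu(1-\mu)$, where $\mu=\int p\,dP_X$; see also [7]. This functional does not vanish whenever the failure set is known, so the two propositions do not apply to it.

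## 5 Comparison of criteria

Propositions 3.1 and 4.2 show that $H_R$, $H_2$ and $H_4$ have the same worst-case order. The three other measures are strictly worse. In the lower bounds below, $P_X$ is uniform on $[0,1]$ and the priors have $C^\infty$ paths.

**Proposition 5.1.** *Consider the one-step strategies based on $H_1$ and $H_3$. There are absolute constants $c,C>0$ such that:*

1. *Under every Gaussian prior, both satisfy $v_n\le C/\sqrt{\log n}$ for $n\ge2$.*
2. *For every large $n$, some Gaussian prior gives $v_n\ge c/\sqrt{\log n}$ for $H_3$, and some Gaussian prior gives $v_n\ge cn^{-1/4}$ for $H_1$.*
3. *For every $n$ and each of the two strategies, some prior gives $v_n\ge c$.*

**Proposition 5.2.** *There is a Gaussian prior under which the one-step $H_D$-strategy satisfies $\inf_nv_n>0$.*

The resulting orders of the worst-case risk are as follows.

| Method | Gaussian priors | All priors |
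|---|---|---|
| Monte Carlo | at most $1/(4n)$ | at most $1/(4n)$ |
| One-step $H_R$, $H_2$, $H_4$ | $n^{-1/2}$ | $n^{-1/2}$ |
| One-step $H_1$ | between $n^{-1/4}$ and $(\log n)^{-1/2}$ | $1$ |
| One-step $H_3$ | $(\log n)^{-1/2}$ | $1$ |
| One-step $H_D$ | $1$ | $1$ |

## 6 Conclusion and perspectives

The criterion of Bernard and Leduc has the best worst-case order that a marginal uncertainty measure can have. This order is shared by $H_2$ and $H_4$, and it is worse than that of Monte Carlo. A simple protection is to draw every second point from $P_X$, which gives $v_{2n}\le1/(4n)$.

Our constants are not optimized, and the results do not imply poor performance under a fixed Matérn prior. Two questions remain open. The first is the exact order for $H_1$ under Gaussian priors. The second is whether Proposition 4.2 holds without piecewise smoothness.

## 7 Proofs

### 7.1 Notation and constructions

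A prime marks a posterior quantity after one more evaluation. The *gain* of an evaluation at $x$ is $G_n(x)=H(p_n)-\mathbb E_n[H(p')]$, and the one-step strategy maximizes it. The standard normal density and distribution function are $\varphi$ and $\Phi$. The constants $c$ and $C$ do not depend on $n$, nor on the parameters $\delta$ and $M$ below.

The space of laws on $[0,1]$ is compact. Hence $H$ is bounded, and there is a non-decreasing function $\omega$ with $\omega(0+)=0$ such that
$$|H(p)-H(\tilde p)|\le\omega\big(P_X(p\ne\tilde p)\big).$$

**Cell priors.** Cover $[0,1]$, up to a null set, by at most countably many disjoint open intervals, called cells. Give the $j$-th cell a random value $Y_j$, with $\sup_j\mathbb E|Y_j|<\infty$. Let $\chi_j$ be smooth, positive on this cell and zero elsewhere, with derivatives of orders $0,\dots,j$ bounded by $2^{-j}$. Then
$$\xi=T+\sum_j\chi_jY_j$$
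has $C^\infty$ paths, and it is Gaussian if the $Y_j$ are jointly Gaussian. The $j$-th cell fails exactly when $Y_j>0$. An evaluation in it reveals $Y_j$, and an evaluation outside the cells reveals nothing. A cell is *fresh* if it has not been evaluated.

**Factor regions.** A factor region is an interval cut into $M$ equal cells with values $\theta+e_j$. Here $\theta$ is Gaussian, the $e_j$ are standard normal, and all are independent of each other and of the other regions.

Suppose that the current law of $\theta$ is $\mathcal N(t,s)$. All fresh cells then have the failure probability $q=\mathbb E[\Phi(\theta)]=\Phi(t/\sqrt{1+s})$. Evaluating one of them gives $s'=s/(1+s)$ and $t'\sim\mathcal N(t,s^2/(1+s))$. Since $\Phi$ is $1$-Lipschitz,
$$\mathbb E[q']=q,\qquad\mathrm{Var}[q']\le s^2.\tag{2}$$
Gaussian integration by parts gives $\mathrm{Cov}(\Phi(\theta),\theta)=s\,\mathbb E[\varphi(\theta)]$. By the Cauchy–Schwarz inequality,
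$$\mathrm{Var}[\Phi(\theta)]\ge\frac s{1+s}\,\varphi\big(\Phi^{-1}(q)\big)^2.\tag{3}$$
The right side is at least $s/20$ when $s\le1$ and $q\in[\frac14,\frac12]$. Finally, if the fresh cells have total length $b$, conditioning on $\theta$ gives
$$V_n\ge b^2\,\mathrm{Var}_n[\Phi(\theta)].\tag{4}$$

### 7.2 Proof of Proposition 3.1

We first show that every evaluation satisfies
$$G_n(x)\ge\mathrm{Var}_n[\mu'].\tag{5}$$
We have $\mathbb E_n[p']=p_n$ and $\mathbb E_n[\nu']=\nu_n-\mathrm{Var}_n[p']$.

For $H_R$, write (1) as $\iint\min(p(x),p(y))-\mu^2$. Then (5) follows from the concavity of the minimum.

For $H_4$, the gain is $\int\mathrm{Var}_n[p']\,dP_X$, which is at least $\mathrm{Var}_n[\mu']$.

For $H_2$, put $b=\int\sqrt{\nu_n}\,dP_X$ and integrate only over $\{\nu_n>0\}$, since $p'=p_n$ elsewhere. The Cauchy–Schwarz inequality gives $H_2(p')\le b\int\nu'\nu_n^{-1/2}dP_X$. Therefore
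$$G_n(x)\ge b\int\frac{\mathrm{Var}_n[p']}{\sqrt{\nu_n}}\,dP_X\ge\Big(\int\sqrt{\mathrm{Var}_n[p']}\,dP_X\Big)^2\ge\mathrm{Var}_n[\mu'].$$
In particular, $H_2(p_n)$ is a supermartingale under every design.

Let $G_n^*$ be the largest gain and let $I_x=\mathbf 1_{\xi(x)>T}$. Since $I_x$ is known after an evaluation at $x$, (5) gives
$$\mathrm{Cov}_n(S,I_x)=\mathrm{Cov}_n(\mu',I_x)\le\sqrt{G_n^*\,\nu_n(x)} .$$
Integrating in $x$ yields $V_n\le\sqrt{G_n^*H_2(p_n)}$, and hence $v_n^2\le\mathbb E[G_n^*]\,H_2(p_0)$. The expected gains telescope, so their sum is at most $H(p_0)$. The three measures are bounded by $\frac14$, which proves the first claim. The second follows because $(v_n)$ is non-increasing. ∎

### 7.3 Proof of Proposition 3.2

▷ *The prior.* By dominated convergence, $\sum_n\varepsilon_{\max(n,k)}^2\to0$ as $k\to\infty$. Choose $k_1<k_2<\cdots$ along which these sums are summable, and take $w_n$ proportional to $\sum_i\varepsilon^2_{\max(n,k_i)}$, with $\sum_{n\ge1}w_n=\frac12$. Then $(w_n)$ is non-increasing and $w_n/\varepsilon_n^2\to\infty$.

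Cut $[\frac12,1]$ into cells $B_j$ of lengths $w_j$, with independent standard normal values. Cut $[0,\frac12]$ into factor regions $A_l$, $l\ge1$, of lengths $a_l=2^{-l-1}$. Their numbers of cells $M_l$ will be chosen last.

Fix disjoint intervals $[c_l-2r_l,c_l+2r_l]\subset[\frac14,\frac12]$ with $r_l>0$. Give the factor $\theta_l$ the variance $s_l=a_lr_l^2$ and the mean for which $\mathbb E[\Phi(\theta_l)]=c_l$. Let $\mathcal E$ be the event that
$$|\mathbb E_i[\Phi(\theta_l)]-c_l|\le r_l\qquad\text{for all }i\text{ and }l.$$
Doob's inequality gives $\mathbb P(\mathcal E^c)\le\sum_ls_l/r_l^2=\frac12$.

▷ *The gains.* Fix $n$ and $l$, and suppose that
$$M_l\ge\max\big(2n,\ 16/(a_lw_n)\big).\tag{6}$$
We work on $\mathcal E$, after fewer than $n$ evaluations. Let $s$ and $q$ be the current parameters of $A_l$.

One of $B_1,\dots,B_n$ is fresh. Evaluating it sets the integrand of (1) to zero on the pairs that meet this cell, and leaves the other pairs unchanged. At least half of $A_l$ is fresh, and $\kappa(\frac12,q)\ge\frac18$. The gain is thus at least $a_lw_n/8$.

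Now consider an evaluation in a fresh cell of $A_l$. Three kinds of pairs contribute to the gain.

- The pairs that meet this cell contribute at most $1/M_l$ in total.
- If both points lie in other fresh cells of $A_l$, the expected decrease of $\kappa$ is $\mathrm{Var}[q']$.
- If exactly one does, the other point has an unchanged probability $u$ with $|u-q|\ge r_l$. The expected decrease is then
$$\min(q,u)-\mathbb E[\min(q',u)]\le\mathbb E\big[(|q'-q|-r_l)_+\big]\le\frac{\mathrm{Var}[q']}{4r_l}.$$

By (2), the gain is at most $1/M_l+s^2/r_l$. By (6), this evaluation can be selected only if $s^2\ge a_lr_lw_n/16$, and it leaves $s'\ge s/2$.

▷ *The risk.* On $\mathcal E$, the variance of $\theta_l$ after $n$ evaluations is therefore at least $\min(s_l,\sqrt{a_lr_lw_n}/8)$. By (3) and (4), condition (6) implies
$$v_n\ge\frac{a_l^2}{160}\min\Big(s_l,\frac{\sqrt{a_lr_lw_n}}8\Big).$$
The right side does not involve the numbers of cells. For fixed $l$, it exceeds $l\varepsilon_n$ from some index $n_l$ on, and we may take $(n_l)$ increasing. Choose $M_l$ so that (6) holds for all $n\le n_{l+1}$. Then $v_n\ge l\varepsilon_n$ for $n_l\le n\le n_{l+1}$. ∎

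### 7.4 Proof of Proposition 3.3

▷ *The posterior.* Let $\gamma$ be the correlation function of $f$. Its $C^1$ norm $\|f\|$ on $[0,1]$ has moments of all orders [10]. By Doob's inequality with fourth moments, the event
$$\mathcal E=\Big\{\sup_i\mathbb E_i\|f\|\le\frac1{2\sqrt\delta}\Big\}$$
satisfies $\mathbb P(\mathcal E^c)\le C\delta^2$.

After $i<n$ evaluations, an unevaluated point has $p_i(y)=\Phi(z(y))$, where
$$z(y)=\frac{-12y+\sqrt\delta\,\mathbb E_i[f(y)]}{\sqrt{1+\delta\,\mathrm{Var}_i[f(y)]}} .$$
The variance in the denominator is at most $1$, and its derivative in $y$ is bounded by $2\sqrt{-\gamma''(0)}$. On $\mathcal E$ and for small $\delta$, we thus have $|z(y)+12y|\le1$ and $dz/dy\le-1$ on $[0,1]$. Consequently, unevaluated points satisfy
$$|p_i(y)-p_i(\tilde y)|\ge\varphi(13)\,|y-\tilde y|.\tag{7}$$

▷ *The gains.* Consider an evaluation at a new point $x$, with standardized result $Z$. Since $u(1-u)v(1-v)\le\kappa(u,v)\le u(1-u)$, the pairs that contain $x$ contribute to the gain an amount between
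$$\frac{\nu_i(x)}N\int\nu_i\,dP_X\qquad\text{and}\qquad\frac{2\nu_i(x)}N .$$
Pairs that contain a previously evaluated point contribute nothing.

Any other point $y$ has a posterior correlation $\rho$ with $x$ such that $|\rho|\le\delta$. Its probability becomes $\Phi\big((z(y)+\rho Z)/\sqrt{1-\rho^2}\big)$. The increment $\Delta_y$ is therefore centred and satisfies $|\Delta_y|\le C\delta(1+|Z|)$. For two such points, put $D=p_i(y)-p_i(\tilde y)$ and $\Delta=\Delta_y-\Delta_{\tilde y}$. The expected decrease of $\kappa$ is
$$\mathbb E_i[\Delta_y\Delta_{\tilde y}]+\tfrac12\big(\mathbb E_i|D+\Delta|-|D|\big).$$
The first term is $O(\delta^2)$. The second lies between $0$ and $\mathbb E_i[(|\Delta|-|D|)_+]$, and vanishes if $y=\tilde y$. We have $N^{-1}\sum_{j\ge1}(A-cj/N)_+\le A^2/(2c)$ for $A\ge0$. Together with (7), this shows that these pairs contribute $O(\delta^2)$ in total.

The interval $(0,\frac1{12}]$ contains at least $n$ unevaluated points. They have $|z|\le2$, so $\nu_i\ge\frac1{50}$ at each of them. Hence
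$$\max_xG_i(x)\ge\frac1{60000\,N}-C\delta^2,\qquad\max_{x>1/2}G_i(x)\le\frac{2\Phi(-5)}N+C\delta^2 .$$
As $2\Phi(-5)<10^{-6}$, the first bound is the larger one when $c_1$ is small. On $\mathcal E$, the first $n$ points therefore lie in $[0,\frac12]$.

▷ *The risk.* Let $F\supset\mathcal E$ be the event that the first $n$ points lie in $[0,\frac12]$. The variable $\mu_n\mathbf 1_F$ is a function of $(\xi(x))_{x\le1/2}$, so it is independent of $f(1)$. It follows that
$$|\mathbb E[\mu_nf(1)]|\le\sqrt{\mathbb P(F^c)}\le C\delta .$$
On the other hand,
$$\mathbb E[Sf(1)]=\sqrt{\frac\delta{1+\delta}}\ \frac1N\sum_{y\in\mathbb X}\gamma(1-y)\,\varphi\Big(\frac{12y}{\sqrt{1+\delta}}\Big)\ge c\sqrt\delta .$$
Thus $v_n\ge\big(\mathbb E[(S-\mu_n)f(1)]\big)^2\ge c\delta$ for large $n$. ∎

### 7.5 Proof of Proposition 4.1

▷ *A supporting parabola.* The function $h(q)=H(q\mathbf 1_{[0,1/2]})$ is continuous. Its minimum $h_0$ on $[\frac1{16},\frac7{16}]$ is positive. We use a standard device from the theory of viscosity solutions. Fix $L>64\sup H$, and let $q_0$ minimize $h(q)+L(q-\frac14)^2$ on $[0,1]$. Then $|q_0-\frac14|<\frac18$ and, with $\lambda=-2L(q_0-\frac14)$,
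$$h(q)\ge h(q_0)+\lambda(q-q_0)-L(q-q_0)^2\qquad\text{for all }q\in[0,1].\tag{8}$$
Put $w=1/(2n)$ and $\delta^2=wh_0/(72L)$. For large $n$, we have $\sqrt\delta\le\frac1{16}$. Choose $M>n$ such that $\omega(n/M)<wh_0/4$.

▷ *The prior.* Let $\Theta=q_0\pm\sqrt\delta$ with equal probabilities. Cut $[0,\frac12]$ into $M$ equal cells with values $Y_j\in\{-1,1\}$. Given $\Theta$, these values are independent and equal to $1$ with probability $\Theta$.

Cut $[\frac12,1]$ into $2n$ cells, called keys. The $j$-th key has the value
$$-1-\eta_j\,\iota(Y_1,\dots,Y_M),$$
where $\iota$ is an injection into the positive integers. The $\eta_j$ are Bernoulli variables with parameter $w$, independent of each other and of the rest. Keys never belong to the failure set. A key with $\eta_j=1$ reveals this set, after which $H=0$. A key with $\eta_j=0$, which we call silent, says nothing about it.

As long as all evaluated keys are silent, the fresh cells of $[0,\frac12]$ have the failure probability $q=\mathbb E_i[\Theta]\in[\frac1{16},\frac7{16}]$. Evaluating one of them gives $q$ a centred increment with variance
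$$\frac{\mathrm{Var}_i[\Theta]^2}{q(1-q)}\le18\delta^2.\tag{9}$$

▷ *Optimal plans.* Suppose that fewer than $n$ evaluations have been made, all at silent keys. Consider a plan of horizon $k\le n$, and run it as if every key were silent. Let $m$ be the number of its evaluations that are not at fresh keys. Let $p$ and $q$ be the final posterior quantities of this run. These variables are functions of $(Y_j)$. Since $H$ vanishes as soon as a key is not silent, the expected final value of $H$ under the plan is
$$J=\mathbb E\big[(1-w)^{k-m}H(p)\big].$$

The function $p$ differs from $q\mathbf 1_{[0,1/2]}$ on at most $m$ cells. Hence $H(p)\ge h(q)-m\,\omega(n/M)$ and $H(p)\ge h_0/2$. By (9), we have $\mathbb E[q]=q_0$ and $\mathbb E[(q-q_0)^2]\le18\delta^2\,\mathbb E[m]$. Using $(1-w)^{-m}\ge1+mw$ and (8), we obtain
$$\frac J{(1-w)^k}\ge h(q_0)+\Big(\frac{wh_0}2-18L\delta^2-\omega(n/M)\Big)\mathbb E[m].$$
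The coefficient of $\mathbb E[m]$ is positive. A batch of $k$ fresh keys is available, and it has $J=(1-w)^kh(q_0)$. Every optimal plan, and every optimal batch, therefore has $m=0$ almost surely.

▷ *The risk.* The strategy evaluates fresh keys for as long as they are silent. The first $n$ are all silent with probability $(1-w)^n\ge\frac12$. In that case $V_n=\mathrm{Var}[S]\ge\mathrm{Var}[\Theta/2]=\delta/4$. Hence $v_n\ge\delta/8$, which is of order $n^{-1/2}$. ∎

### 7.6 Proof of Proposition 4.2

▷ *A point of increase.* As $\pi\to0$, uniformly in $q$, we have $h_\pi(q,1)\to H(\frac12)>0$ and $h_\pi(q,0)\to0$. Fix $\pi$ such that $h=h_\pi$ satisfies $h(q,1)>h(q,0)$ for all $q$.

Choose $q_0\in(0,1)$ such that the line $q=q_0$ meets the exceptional set of Definition 4.1 in finitely many points. By continuity and the mean value theorem, $\partial_ah(q_0,a_0)>0$ at some non-exceptional point. There are thus $r,c_0>0$ such that $h$ is $C^2$ and $\partial_ah\ge c_0$ near the rectangle $[q_0-r,q_0+r]\times[a_0-r,a_0]\subset(0,1)^2$.

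For some $L>0$, all $q\in[0,1]$ and all $a_0-r\le a^*\le a\le a_0$, we then have
$$h(q,a)\ge h(q_0,a^*)+\partial_qh(q_0,a^*)(q-q_0)-L(q-q_0)^2+c_0(a-a^*).\tag{10}$$
For $|q-q_0|\le r$, this follows from $\partial_ah\ge c_0$ and Taylor's formula in $q$. For $|q-q_0|>r$, the right side is negative when $L$ is large.

▷ *The prior.* Put $K=\lceil2n/r\rceil$, $w=a_0/K$ and $\delta^2=c_0w/(2L)$. Choose $M>n$ such that $\omega(n/M)<c_0w/2$. Let $[0,\pi]$ be a factor region with $M$ cells and with initial parameters $s=\delta$ and $q=q_0$.

A fraction $1-a_0$ of $[\pi,1]$ consists of two equal cells with the values $1$ and $-1$. The rest is cut into $K$ equal blocks. The $j$-th block consists of two equal cells with the values $Z_j$ and $-Z_j$, where the $Z_j$ are independent standard normal variables. Exactly half of each block fails. This way of having a known volume with an unknown set is taken from an example in [2]. Evaluating a fresh block lowers the parameter $a$ by exactly $w$.

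▷ *Optimal plans.* Suppose that $i<n$ evaluations have been made, all in distinct blocks. Consider a plan of horizon $k\le n$, and put $a^*=a_0-(i+k)w\ge a_0-r$. Let $m$ be the number of its evaluations that are not in fresh blocks.

The final value of $a$ is $a^*+mw$. By (2), the final value of $q$ satisfies $\mathbb E[q]=q_0$ and $\mathbb E[(q-q_0)^2]\le\delta^2\,\mathbb E[m]$. The final value of $H$ is at least $h(q,a)-m\,\omega(n/M)$. By (10), its expectation is at least
$$h(q_0,a^*)+\big(c_0w-L\delta^2-\omega(n/M)\big)\mathbb E[m].$$
The coefficient of $\mathbb E[m]$ is positive, and a batch of $k$ fresh blocks achieves $h(q_0,a^*)$. Every optimal plan or batch thus has $m=0$ almost surely.

The first $n$ evaluations therefore avoid the factor region. By (3) and (4), $v_n\ge c\delta\ge c_H/\sqrt n$ for large $n$. ∎

### 7.7 Proof of Proposition 5.1

▷ *Item 1.* We use Gebelein's inequality [8]: if two jointly Gaussian variables have correlation $\rho$, any square-integrable functions of them have a correlation of at most $|\rho|$ in absolute value.

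Consider a step $i$ with $V=V_i>0$. Write $p_i(y)=\Phi(z(y))$, and let $\rho(x,y)$ be the posterior correlation. Since $\nu_i(y)\le\frac12e^{-z(y)^2/2}$,
$$|\mathrm{Cov}_i(I_x,I_y)|\le\tfrac12|\rho(x,y)|\sqrt{\nu_i(y)}\le\frac{|\rho(x,y)|}{1+|z(y)|}=:u_x(y).$$
We set $u_x(y)=0$ if one of the two posterior variances vanishes. These covariances integrate to $V$, so some $x$ satisfies $\int u_x\,dP_X\ge V$. As $u_x\le1$, we get $P_X(u_x\ge V/2)\ge V/2$.

Consider an evaluation at this point $x$, with standardized result $Z$, and let $u_x(y)\ge V/2$. By symmetry, assume that $z(y)\le0$ and $\rho(x,y)>0$. On the event $Z\ge2/V$, we have $z(y)+\rho(x,y)Z\ge1$, hence $p'(y)\ge\Phi(1)$. Therefore
$$\tau_i(y)-\mathbb E_i[\tau'(y)]=\mathbb E_i[(2p'(y)-1)_+]\ge\tfrac12\Phi(-2/V).$$
By concavity, the left side is non-negative at every other point. The gain for $H_3$ is thus at least $\frac V4\Phi(-2/V)$.

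For $H_1$, put $b=\int\sqrt{\tau_i}\,dP_X$, so that $b\ge\sqrt V$. As in Section 7.2, the gain is at least $b\int(\tau_i-\mathbb E_i[\tau'])\tau_i^{-1/2}dP_X$. This is at least $\sqrt V$ times the gain for $H_3$.

Both strategies thus gain at least $\psi(V_i)$ at step $i$, where $\psi(V)=\frac14V^{3/2}\Phi(-2/V)$ is increasing. The expected gains sum to at most $1$, so $\mathbb E[\psi(V_i)]\le1/n$ for some $i<n$. For every $\varepsilon>0$, Markov's inequality gives
$$v_n\le v_i\le\varepsilon+\frac1{n\psi(\varepsilon)} .$$
With $\varepsilon=2/\sqrt{\log n}$, the last term is $n^{-1/2+o(1)}$.

▷ *Item 2.* Let $[0,\frac12]$ be a factor region with $q=\frac14$ and $s=\delta$. Cut $[\frac12,1]$ into cells with independent standard normal values. If the strategy avoids the factor region for $n$ steps, then (3) and (4) give $v_n\ge\delta/80$.

Write $\tau(q)=\min(q,1-q)$. The mean of the factor is below $-\frac23$. A first evaluation in the factor region therefore satisfies
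$$\tau(q)-\mathbb E[\tau(q')]=\mathbb E[(2q'-1)_+]\le\mathbb P(t'>0)\le e^{-1/(5\delta^2)}.\tag{11}$$

For $H_3$, use $n$ equal cells in $[\frac12,1]$. Each fresh one has the gain $1/(4n)$. The gain in the factor region is at most $e^{-1/(5\delta^2)}+1/M$. It is smaller when $\delta^2=1/(5\log(8n))$ and $M>8n$, which proves the claim for $H_3$.

For $H_1$, use cells of lengths $\frac12\beta(1-\beta)^{j-1}$, $j\ge1$. If the fresh ones have total length $b$ and the factor region is untouched, then
$$H_1=\tfrac14\tau(q)+b\sqrt{\tau(q)/2}+\tfrac12b^2 .$$
Among these cells the longest fresh one is preferred, so they are evaluated in order. The next one has length $\beta b$ and a gain of at least $\beta b/3$.

There is an absolute constant $C_1$ such that $\sqrt{\tau(u)}\ge\frac12+(u-\frac14)-C_1(u-\frac14)^2$ on $[0,1]$. By (2) and (11), the gain in the factor region is at most
$$e^{-1/(5\delta^2)}+C_1b\delta^2+\omega(1/M).$$
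Take $\beta=6C_1\delta^2$ and $\delta^4=1/(120C_1n)$. For large $n$, during the first $n$ steps,
$$b\ge\tfrac12e^{-2\beta n}=\tfrac12e^{-1/(10\delta^2)} .$$
Hence $\beta b/3-C_1b\delta^2=C_1b\delta^2>e^{-1/(5\delta^2)}$. For $M$ large enough, the factor region is avoided and $v_n\ge cn^{-1/4}$.

▷ *Item 3.* For $H_1$ and $H_3$, the function $h$ of Section 7.5 is linear on $[0,\frac12]$. Inequality (8) thus holds on this interval with $q_0=\frac14$ and $L=0$. The same proof applies with $\sqrt\delta=\frac1{16}$, and gives $v_n\ge2^{-11}$. ∎

### 7.8 Proof of Proposition 5.2

Let $D(q_1,q_2)$ be the value of $H_D$ when $p=q_1$ on $[0,\frac12]$ and $p=q_2$ on $(\frac12,1]$. Near $(q_1,q_2)=(\frac12,\frac14)$, the variable $R$ takes the values $0,\frac12,1$, its mean $\mu=(q_1+q_2)/2$ is below $\frac12$, and $\mathbb P(R=0)=1-q_1$. In this neighbourhood,
$$D(q_1,q_2)=2\,\mathbb E[(\mu-R)_+]=(q_1+q_2)(1-q_1).\tag{12}$$

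Put $t_1=0$, $t_2=\Phi^{-1}(\frac14)$, $b_1=1/\varphi(t_1)$ and $b_2=-2/\varphi(t_2)$. Cut $A_1=[0,\frac12]$ and $A_2=[\frac12,1-\eta]$ into finitely many cells of length at most $\eta$. Give the cells of $A_l$ the values
$$t_l+b_l\sqrt\delta\,W+\sqrt{1-b_l^2\delta}\;e_j,$$
where $W$ and the $e_j$ are independent standard normal variables. Cut $[1-\eta,1]$ into infinitely many cells with further independent standard normal values.

Suppose that no cell of $A_1\cup A_2$ has been evaluated. Consider an evaluation in a cell of $A_k$, with standardized result $Z$. Its correlation with the other cells of $A_l$ is $\rho_l=b_kb_l\delta$. Their failure probability receives the centred increment
$$\Delta_l=\Phi\Big(\frac{t_l+\rho_lZ}{\sqrt{1-\rho_l^2}}\Big)-\Phi(t_l)=\varphi(t_l)\rho_lZ+O\big(\delta^2(1+Z^2)\big).$$
The leading terms of $\Delta_1$ and $\Delta_2$ are $b_k\delta Z$ and $-2b_k\delta Z$. The probability of leaving the neighbourhood where (12) holds is $O(e^{-c/\delta^2})$. With $D_0=D(\frac12,\frac14)$, we obtain
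$$\mathbb E\big[D(\tfrac12+\Delta_1,\tfrac14+\Delta_2)\big]=D_0-\mathbb E[(\Delta_1+\Delta_2)\Delta_1]+O(\delta^3)=D_0+b_k^2\delta^2+O(\delta^3).$$

Since $b_k^2\ge2\pi$, we can fix $\delta$ so that this is at least $D_0+\delta^2$ for $k=1,2$. We then fix $\eta$ so that $2\omega(2\eta)<\delta^2$. An evaluation in a cell of $A_1\cup A_2$ gives $H_D$ an expected value of at least $D_0+\delta^2-\omega(2\eta)$. Every other evaluation gives at most $D_0+\omega(\eta)$, which is smaller.

By induction, the strategy never evaluates a cell of $A_1\cup A_2$. For all $n$, the risk $v_n$ is therefore at least the prior variance of $P_X(\{\xi>T\}\cap[0,1-\eta])$, which is positive. ∎
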